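# Sharp Identifiability Bounds for Trend and Seasonality Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Cho and Matteson (2026) showed that a penalized trend and seasonality decomposition is unique exactly when the kernels of its penalty operators are linearly independent. This decides whether the matrix $H$ of the normal equations is invertible, but not how close it is to being singular. We determine $H^{-1}$ up to constant factors, in every direction, for a class of filters that contains ordinary differencing, seasonal differencing and seasonal recurrence. The constants do not depend on the record length, the periods or the penalty weights, provided the record exceeds the total filter degree by a fixed proportion. The result gives (1) a formula for the order of the smallest eigenvalue of $H$, (2) the order of the posterior variance of every component at every time point, and (3) thresholds for consistency. For $P\ge2$ fixed seasonal patterns with pairwise coprime periods of order $K$, uniqueness needs order $K$ observations. The threshold for consistency is $K^{4/3}$ for typical periods and $K^{2-2/(2P-1)}$ for the worst ones.

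## 1 Introduction

A time-series decomposition writes one observed sequence as a trend, several seasonal components and a remainder. The components are usually interpreted one at a time. It therefore matters whether the data determine each of them, and not only their sum.

Cho and Matteson (2026) studied this question for the penalized regression behind their BASTION model. Their Theorem 1 states that the solution is unique if and only if the kernels of the penalty operators are linearly independent. Their Theorem 2 allows several penalties per component. These criteria do not involve the penalty weights, and they can hold while very different decompositions fit almost equally well.

In this paper, we replace the criteria by two-sided bounds. For one penalty per component, we find the order of $\lambda_{\min}(H)$, the quantity whose positivity their theorem decides. More generally, we find the order of the whole quadratic form $H^{-1}$, with one or several penalties per component. The bounds cover all the filters in their identifiability analysis. They are uniform in the periods, so they remain informative when a long cycle is observed only a few times.

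Section 2 discusses earlier work. Section 3 states the main theorems. Section 4 derives posterior variances and consistency thresholds, and Section 5 concludes. Complete proofs are in Appendix A.

## 2 Related Work

Most identifiability results for decompositions are qualitative. The kernel condition is the absence of exact concurvity in the sense of Buja, Hastie and Tibshirani (1989). For structural time-series models (Harvey, 1989), it corresponds to coprime differencing polynomials (Bell, 1984; McElroy, 2008). The shortest record that separates two periodic sequences goes back to Fine and Wilf (1965). Recently, Lovas et al. (2026) gave a rank condition for separating a smooth trend, level shifts and covariate effects.

Quantitative results exist for neighboring problems. Bogoya et al. (2026) study the conditioning of block Toeplitz matrices with a fixed symbol. Fricain et al. (2023) bound inverse Sylvester matrices, with constants that depend on the degrees. In our setting the symbol and its degree vary with the weights and periods.

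The closest work concerns exponentials with clustered frequencies. It includes the divided-difference versions of Ingham's inequality (Avdonin and Ivanov, 2002; Baiocchi, Komornik and Loreti, 2002) and the cluster-by-cluster analysis of Vandermonde matrices (Batenkov et al., 2021). This corresponds to infinite penalty weights, where no component can evolve. To our knowledge, bounds that are sharp uniformly over finite weights and growing periods are new.

Our proof borrows several ideas. Lemma 3 is a weighted form of the cluster interpolation behind the results just cited. Smoothing a weight at scale $1/N$ is standard for weighted polynomial inequalities (Mastroianni and Totik, 2000). Lemma 4 uses an analytic partition of unity in the spirit of Bourgain (1984) and Kislyakov (1999). It combines this with the classical representation of a least squares solution as an average of basic solutions (see Ben-Tal and Teboulle, 1990). We prove the versions that we need.

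## 3 Decomposition as Penalized Least Squares

Let $y=(y_0,\dots,y_{N-1})$ be observed, with $N\ge2$. Write $u_0$ for the trend and $u_1,\dots,u_P$ for the seasonal components, with $P\ge1$. A *filter* is a real polynomial $\delta(z)=\sum_hc_hz^h$ with $\delta(0)=1$. It acts by
$$(D_\delta u)_t=\sum_hc_hu_{t+h},\qquad 0\le t<N-\deg\delta .$$
Given weights $\lambda_j>0$, the decomposition minimizes
$$\Big\|y-\sum_{j=0}^Pu_j\Big\|^2+\sum_{j=0}^P\lambda_j\|D_{\delta_j}u_j\|^2.\tag{1}$$
The matrix $H$ of the normal equations is given by
$$u^*Hu=\Big\|\sum_ju_j\Big\|^2+\sum_j\lambda_j\|D_{\delta_j}u_j\|^2 .$$
Adding $u$ to a minimizer raises (1) by exactly $u^*Hu$. Hence $\lambda_{\min}(H)^{-1/2}$ is the furthest that the components can move while the objective rises by at most one.

Throughout, $\mathbb T$ is the unit circle, $\mu$ is its uniform probability measure, and $\rho=e^{-1/N}$. We write $X\lesssim Y$ for $X\le cY$, and $X\asymp Y$ for bounds in both directions. **No implied constant depends on $N$, the periods or the weights.**

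### 3.1 Quantitative Identifiability

Consider the filters
$$\delta_0(z)=(1-z)^r,\qquad \delta_j(z)=\frac{1-z^{k_j}}{1-z^{l_j}}\quad(1\le j\le P),\tag{2}$$
where $1\le r\le N$, $2\le k_j\le N$, and $l_j<k_j$ divides $k_j$. The choice $l_j=1$ is seasonal recurrence. Other choices accommodate nested periods, such as $(k_j,l_j)=(168,24)$ for hourly data.

Let $Z_j$ be the set of roots of $\delta_j$, let $Z=\bigcup_jZ_j$, and let $d=\sum_j\deg\delta_j$. Define
$$f_j(z)=\frac1{\lambda_j|\delta_j(\rho z)|^2},\qquad f=1+\sum_{j=0}^Pf_j,\qquad \Pi(\zeta)=\prod_{\xi\in Z\setminus\{\zeta\}}\min\{1,N|\zeta-\xi|\}.$$
The function $f_j$ is the prior spectrum of component $j$, smoothed at the resolution of the record. The factor $\Pi(\zeta)$ is small when other frequencies lie too close to $\zeta$ to be resolved. For $N\ge d$, put
$$\varepsilon=(N-d+1)/N.$$

**Theorem 1 (Sharp Identifiability).** *For the filters (2), $\lambda_{\min}(H)=0$ if two of the sets $Z_j$ meet or if $N<d$. In every other case,*
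$$\varepsilon^A\Lambda\lesssim\lambda_{\min}(H)\lesssim\Lambda,\qquad \Lambda=\min_{0\le i\le P}\ \min_{\zeta\in Z_i}\ \frac{\Pi(\zeta)^2}{1+\sum_{j\ne i}f_j(\zeta)} .$$
*The exponent $A$ and the constants depend only on $P$ and $r$.*

*Proof.* We solve the local problems of Theorem 2 below explicitly. See Appendix A.3. ∎

We say that the record *has a margin* if $N\ge(1+\eta)d$ for a fixed $\eta>0$. Under this assumption, constants may also depend on $\eta$. Theorem 1 then reads $\lambda_{\min}(H)\asymp\Lambda$.

**Corollary 1.1 (Single seasonality).** *For $P=1$, seasonal recurrence with period $k$, and a record with a margin,*
$$\lambda_{\min}(H)\asymp\min\{1,\ \lambda_0k^{-2r},\ \lambda_1k^2\}.$$

*Proof.* The $k$th roots of unity are at least $4/k\ge4/N$ apart, so $\Pi=1$. Also $f_1(1)\asymp1/(\lambda_1k^2)$ and $\max_{Z_1}f_0\asymp k^{2r}/\lambda_0$. ∎

**Corollary 1.2 (Multiple seasonalities).** *For $P\ge2$ and seasonal recurrence, the decomposition is unique if and only if the periods are pairwise coprime and $N\ge d$. In that case, for all weights,*
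$$\lambda_{\min}(H)\lesssim\min_{1\le i<j\le P}\ \min\Big\{1,\frac N{k_ik_j}\Big\}^2 .$$
*If also the record has a margin and $N\ge\max_{i<j}k_ik_j$, then*
$$\lambda_{\min}(H)\asymp\min\Big\{1,\ \min_{0\le i\ne j\le P}\ \min_{\zeta\in Z_i}\lambda_j|\delta_j(\zeta)|^2\Big\}.$$

*Proof.* For $i,j\ge1$, the sets $Z_i,Z_j$ are disjoint exactly when $k_i,k_j$ are coprime. By Bézout's identity their distance is then $2\sin(\pi/(k_ik_j))$, which gives the first bound. If $N\ge\max k_ik_j$, distinct roots are at least $4/N$ apart. Then $\Pi=1$, and Lemma 1(iii) removes $\rho$. ∎

The first assertion corrects Corollary 1.2 of Cho and Matteson, which states that uniqueness always fails for $P>1$. Their argument assigns dimension $k$ to the kernel of the recurrence operator, whereas the dimension is $k-1$. With $r=2$, the periods 7 and 365 are identifiable as soon as $N\ge372$.

The numerator and denominator of $\Lambda$ act together. Take $r=2$, periods $k$ and $k+1$, $N=4k$, $\lambda_0=1$, and sufficiently large seasonal weights. Then $\lambda_{\min}(H)\asymp k^{-6}$. An infinitely long record would give $k^{-4}$, and infinite weights on all components would give $k^{-2}$. Neither limit predicts the correct order.

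Some loss as $\varepsilon\to0$ is unavoidable in Theorem 1. In Corollary 1.1, take $r=2$ but $N=k+h$ with $1\le h\le k$. Let $u_{0,t}=t-(k-1)/2$, and let $u_1$ be the $k$-periodic sequence equal to $-u_0$ on the first cycle. Both penalties vanish and $u^*Hu=hk^2$. Thus $\lambda_{\min}(H)\lesssim h/k\asymp\varepsilon$, although $\Lambda\asymp1$ for large weights.

### 3.2 Multiple Regularization Operators

We now allow one or more penalties on each component, more general filters, and shared roots. Write
$$u^*Hu=\sum_{\alpha=1}^q\lambda_\alpha\Big\|D_{\delta_\alpha}\sum_j\ell_{\alpha,j}u_j\Big\|^2 .$$
One term is the data term, with $\ell_\alpha=(1,\dots,1)'$, $\lambda_\alpha=1$ and $\delta_\alpha=1$. Each other term penalizes a single component $u_j$, and its $\ell_\alpha$ is the coordinate vector $\mathbf e_j$.

Let $s\ge1$ be an integer. Call a polynomial $\delta$ with $\delta(0)=1$ *$s$-balanced* if all its roots lie on $\mathbb T$ and, counting multiplicity,
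$$\big|\#\{\text{roots in }I\}-\mu(I)\deg\delta\big|\le s\quad\text{for every arc }I .$$
For every $k$, the filter $1-z^k$ is 1-balanced. The bounds $s$ add under products and polynomial quotients. Thus the filters (2) and their product are $(r+2P)$-balanced.

Least common multiples of filters of the form (2) or $1-z^k$ are also balanced, with $s$ depending only on $r$ and the number of filters. This follows by inclusion–exclusion, because an intersection of groups of roots of unity is again such a group.

Assume that all $\delta_\alpha$, and some common multiple $L$ of degree $d\ge1$, are $s$-balanced. Define $\varepsilon$ and the margin using this $d$. Identify $\mathbb C^N$ with the space $\mathcal P_N$ of polynomials of degree less than $N$. For $v\in\mathcal P_N^{P+1}$, put
$$\mathcal V(v)=\sup_u\{2\operatorname{Re}v^*u-u^*Hu\}.$$
This equals $v^*H^{-1}v$ when $H$ is invertible. In general, it is finite exactly when the functional $v^*u$ is identifiable.

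We compare $\mathcal V$ with the sum of a spectral term and local terms. The spectral term is
$$E(v)=\int v(z)^*F(z)^{-1}v(z)\,d\mu,\qquad F=\sum_\alpha a_\alpha\ell_\alpha\ell_\alpha',\qquad a_\alpha(z)=\lambda_\alpha|\delta_\alpha(\rho z)|^2 .$$

For the local terms, link two roots of $L$ when their distance is at most $1/(4sN)$. Call the connected components *clusters*. For a cluster $C$, let $|C|$ count its roots with multiplicity, fix $\zeta_C\in C$, and set $L_C(z)=\prod_{\xi\in C}N(z-\xi)$, again with multiplicity.

For $x$ holomorphic near $C$, let $[x]_C$ be its Hermite interpolant on $C$, of degree less than $|C|$. For a polynomial this is the remainder modulo $L_C$. Let $\|x\|_C$ be the Euclidean norm of the coefficients of $[x]_C$ in the variable $\tilde z=N(z-\zeta_C)$. Define
$$R_C(v)=\min\Big\{\sum_\alpha\frac{\|p_\alpha\|_C^2}{a_\alpha(\zeta_C)}:\ \deg p_\alpha<|C|,\ \ \gcd(\delta_\alpha,L_C)\mid p_\alpha,\ \ \sum_\alpha\ell_\alpha p_\alpha=[v]_C\Big\},$$
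with $\min\emptyset=\infty$. Put $\|R_C\|=\sup\{R_C(v):\|v\|_C\le1\}$. We will see that $|C|\le s$ when $N\ge d$. Each local problem then has at most $qs$ unknowns, whatever the periods and record length.

**Theorem 2 (Sharp Identifiability with Multiple Penalties).** *For every $N\ge d$ and every $v$,*
$$E(v)+\frac1N\sum_CR_C(v)\ \lesssim\ \mathcal V(v)\ \lesssim\ \varepsilon^{-A}\Big(E(v)+\frac1N\sum_CR_C(v)\Big).\tag{3}$$
*Moreover, with $\Gamma=\max_{\mathbb T}\|F^{-1}\|+\max_C\|R_C\|\in(0,\infty]$,*
$$\varepsilon^A/\Gamma\lesssim\lambda_{\min}(H)\lesssim1/\Gamma.\tag{4}$$
*The exponent $A$ and the constants depend only on $P$, $q$ and $s$.*

*Proof.* By duality, $\mathcal V(v)$ is the least cost of solving a system of polynomial congruences. We first ignore the congruences and solve the remaining problem with one-sided filters. We then restore them cluster by cluster. See Appendix A.2. ∎

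**Corollary 2.1 (Resolved frequencies).** *Suppose that the record has a margin and that distinct roots of $L$ are at least $1/N$ apart. Let $\theta_j(z)$ be the sum of $\lambda_\alpha|\delta_\alpha(z)|^2$ over the penalties on $u_j$. Then $\lambda_{\min}(H)$ is comparable to the minimum over $z\in\mathbb T$ of the second smallest of*
$$1,\ \theta_0(z),\ \dots,\ \theta_P(z).$$

*Proof.* Each cluster is a single point, and the local problems split by powers of $\tilde z$. See Appendix A.4. ∎

For example, Cho and Matteson restore uniqueness by adding a second-difference penalty, say of weight $\gamma_j$, to each seasonal recurrence penalty. Corollary 2.1 applies with $\theta_j=\gamma_j|1-z|^4+\lambda_j|\delta_j|^2$. If $g=\gcd(k_i,k_j)>1$, evaluating at a $g$th root of unity nearest to, but different from, 1 gives $\lambda_{\min}(H)\lesssim(\gamma_i+\gamma_j)g^{-4}$, however long the record is.

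## 4 Bayesian Perspective

Let the remainder be Gaussian white noise with variance $\sigma^2$. Give the components the Gaussian priors associated with the penalties, flat on the unpenalized directions. Conditionally on $\sigma^2$ and the weights, the posterior covariance is $\sigma^2H^{-1}$. Theorem 2 therefore gives the order of the width of every credible interval for a linear functional.

### 4.1 Posterior Variance

**Theorem 3 (Pointwise Uncertainty).** *In the setting of Theorem 2, suppose that $H$ is invertible and the record has a margin. Then $\operatorname{Var}(u_{i,t}\mid y)\asymp\operatorname{Var}(u_{i,t'}\mid y)$ for all $i,t,t'$. For the filters (2),*
$$\frac{\operatorname{Var}(u_{i,t}\mid y)}{\sigma^2}\asymp\int\frac{f_i(f-f_i)}f\,d\mu+\frac1N\sum_{\zeta\in Z_i}\Big(\frac{f(\zeta)}{\Pi(\zeta)^2}-f_i(\zeta)\Big)+\frac1N\sum_{\zeta\in Z\setminus Z_i}f_i(\zeta).\tag{5}$$

*Proof.* Apply (3) to $v=z^t\mathbf e_i$. See Appendix A.5. ∎

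In particular, the estimate at the last observation loses only a constant factor relative to the middle of the record.

### 4.2 Thresholds for Consistency

Let all weights tend to infinity. The left side of (5) decreases to a limit $\mathcal R_{i,t}$. Then $\sigma^2\mathcal R_{i,t}$ is the variance of least squares in the model with a polynomial trend and fixed seasonal patterns. As in any full-rank Gaussian linear model, this is the minimax mean squared error for estimating $u_{i,t}$.

**Corollary 3.1 (Long periods).** *Let $P\ge2$ and let $K\ge2$ be an integer. Use seasonal recurrence with pairwise coprime periods in $[K,2K]$, on a record with a margin. For $i\ge1$ and all $t$,*
$$\frac KN+\frac{K^4}{N^3}\ \lesssim\ \mathcal R_{i,t}\ \lesssim\ \frac KN+\frac{K^{4P-4}}{N^{2P-1}} .$$
*For $K$ sufficiently large in terms of $P$, both bounds are sharp:*

1. *Some choice of periods attains the upper bound, up to constants, for every such $N$.*
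2. *Fix $N\ge K\log^2K$ and $0<\kappa<1$. For a proportion at least $1-\kappa$ of the pairwise coprime tuples, $\mathcal R_{i,t}\lesssim\kappa^{-2}(K/N+K^4/N^3)$ for all $i\ge1$ and all $t$.*

*Proof.* By (5), $\mathcal R_{i,t}\asymp N^{-1}\sum_{\zeta\in Z_i}\Pi(\zeta)^{-2}$. This arithmetic sum is estimated in Appendix A.6. ∎

Thus $N/K^{4/3}\to\infty$ is necessary for consistency for all periods and sufficient for typical ones. The worst periods require $N/K^{2-2/(2P-1)}\to\infty$, and this always suffices.

## 5 Conclusion

For balanced filters, the uncertainty in a penalized decomposition is, up to constants, one spectral term plus one small problem for each group of unresolved frequencies. This turns the kernel criterion into a sharp measure of identifiability.

Two questions remain open. Our bounds differ by a power of $\varepsilon$ when $N/d\to1$, so the exact order in that window is undetermined. Also, the weights are constant in time. The results extend at once to weights that vary by a bounded factor, but they do not cover unbounded local scales such as those of a horseshoe prior.

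# Supplementary Materials

## A PROOFS

### A.1 Preliminary Lemmas

Call a positive scalar or positive definite matrix function $G$ on $\mathbb T$ *moderate* if
$$G(z)\lesssim(1+N|z-z'|)^bG(z')\qquad(z,z'\in\mathbb T),$$
with $b$ depending only on $s$. Matrix inequalities are in the positive semidefinite order.

**Lemma 1 (Balanced polynomials).** *Let $N\ge2$ be real, let $\rho=e^{-1/N}$, and let $\delta$ be $s$-balanced of degree at most $N$.*

*(i) The branch of $\log\delta$ vanishing at 0 satisfies $|\operatorname{Im}\log\delta|\le\pi s$ in the open unit disc.*

*(ii) The functions $|\delta(\rho z)|^{\pm2}$ are moderate.*

*(iii) If $\big||z|-1\big|\le1/N$, then*
$$|\delta(z)|\asymp|\delta(\rho z/|z|)|\prod_\xi\min\{1,N|z-\xi|\},$$
*where $\xi$ runs over the roots with multiplicity.*

*Proof.* (i) The function $\operatorname{Im}\log\delta=\sum_\xi\operatorname{Arg}(1-z/\xi)$ is bounded and harmonic. Its boundary values increase at rate $(\deg\delta)/2$ in the angle and drop by $\pi$ at each root. By balance, their oscillation is at most $\pi s$. Their mean is zero, so the Poisson formula gives the bound.

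(ii) The gradient estimate for bounded harmonic functions gives $|(\log\delta)'(z)|\lesssim1/(1-|z|)$. Put $\tau=\max\{1-\rho,|z-z'|/2\}$. Join $\rho z$ to $\rho z'$ by two radial segments and the shorter arc of radius $1-\tau$. Integrating along this path yields
$$|\log\delta(\rho z)-\log\delta(\rho z')|\lesssim1+\log(1+N|z-z'|).$$

(iii) Put $\zeta=z/|z|$ and $\tau_\xi=N|\zeta-\xi|$. Every arc of length $1/N$ contains $O(1)$ roots. Thus $O(1)$ roots have $\tau_\xi<2$, and $\sum_{\tau_\xi\ge2}\tau_\xi^{-2}\lesssim1$. We use the identity $|t\zeta-\xi|^2=(1-t)^2+t|\zeta-\xi|^2$.

If $\tau_\xi<2$, then $|z-\xi|/|\rho\zeta-\xi|\asymp\min\{1,N|z-\xi|\}$. If $\tau_\xi\ge2$, this minimum is 1 and the ratio is $(|z|/\rho)^{1/2}\exp(O(\tau_\xi^{-2}))$. Multiply over the at most $N$ roots. ∎

For the rest of A.1 and in A.2, we work in the setting of Theorem 2. By (ii), the functions $1/a_\alpha$ and $F^{-1}$ are moderate.

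**Geometry of clusters.** By balance, at most $s$ roots of $L$ lie within $1/(4N)$ of $\zeta_C$. A cluster with more than $s$ distinct points would have a connected subset of $s+1$ points containing $\zeta_C$, all within that distance. This is impossible. Hence all of $C$ lies within $1/(4N)$ of $\zeta_C$, and $|C|\le s$.

Let $\Omega_C$ be the union of the closed discs of radius $1/(8sN)$ centered on $C$. It lies within $1/(2N)$ of $\zeta_C$, and at distance at least $1/(8sN)$ from all other roots. For $x,x'$ holomorphic near $\Omega_C$,
$$\|xx'\|_C\lesssim\|x\|_C\|x'\|_C,\qquad \|x\|_C\lesssim\sup_{\Omega_C}|x|.\tag{6}$$
The first bound holds because $L_C$ is monic in $\tilde z$, with bounded degree and coefficients. The second follows from Hermite's formula
$$[x]_C(z)=\frac1{2\pi\mathrm i}\int_{\partial\Omega_C}\frac{x(z')}{L_C(z')}\,\frac{L_C(z')-L_C(z)}{z'-z}\,dz'.$$
Indeed, in the variable $\tilde z$ the contour has bounded length, and $|L_C|\ge(8s)^{-s}$ on it.

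Since the points $\zeta_C$ are $1/(4sN)$-separated, for $z,\zeta\in\mathbb T$ we also have
$$\sum_C(1+N|z-\zeta_C|)^{-2}\lesssim1,\qquad\int(1+N|z-\zeta|)^{-2}d\mu(z)\lesssim\frac1N.\tag{7}$$

For a fixed smooth compactly supported function $\chi$, let $M_\chi$ multiply the $t$th Fourier coefficient by $\chi(t/N)$.

**Lemma 2 (Cutoffs and sampling).** *Let $G$ be moderate.*

*(i) $M_\chi$ is bounded, uniformly in $N$, for the norm $(\int x^*Gx\,d\mu)^{1/2}$.*

*(ii) For scalar $G$ and $x\in\mathcal P_N$, we have $N^{-1}\sum_CG(\zeta_C)\|x\|_C^2\lesssim\int|x|^2G\,d\mu$.*

*(iii) If $x\in\mathcal P_N$ is divisible by $\delta_\alpha$, then $\lambda_\alpha^{-1}\|x/\delta_\alpha\|^2\asymp\int|x|^2a_\alpha^{-1}d\mu$.*

*Proof.* The operator $M_\chi$ is convolution with $\sum_t\chi(t/N)z^t$. Repeated summation by parts bounds this kernel by a constant times $N(1+N|z-1|)^{-b-2}$. Cauchy–Schwarz and moderateness give
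$$\big((M_\chi x)^*G\,M_\chi x\big)(z)\lesssim\int\frac{N\,(x^*Gx)(z')}{(1+N|z-z'|)^2}\,d\mu(z').\tag{8}$$
Integrating proves (i).

Fix a cutoff $\chi$ equal to 1 on $[0,1]$, and put $\chi_c(\tau)=e^{c\tau}\chi(\tau)$ for complex $|c|\le1$. For $x\in\mathcal P_N$, we have $M_{\chi_c}x(z)=x(e^{c/N}z)$, and (8) is uniform in $c$. The points $e^{c/N}\zeta_C$ cover $\Omega_C$. Thus (ii) follows from (6), (7) and (8) at $z=\zeta_C$.

For (iii), write $x=\delta_\alpha g$. Lemma 1(iii) gives $|\delta_\alpha(z)|\lesssim|\delta_\alpha(\rho z)|$ on $\mathbb T$, so $\int|x|^2a_\alpha^{-1}d\mu\lesssim\|g\|^2/\lambda_\alpha$. Conversely, since $\deg g<N$,
$$\frac{\|g\|^2}{\lambda_\alpha}\lesssim\frac{\|g(\rho\,\cdot)\|^2}{\lambda_\alpha}=\int\frac{|x(\rho z)|^2}{a_\alpha(z)}\,d\mu\lesssim\int\frac{|x|^2}{a_\alpha}\,d\mu .$$
The last step is (i) with $c=-1$. ∎

**Lemma 3 (Weighted interpolation).** *There is a linear map $\mathcal I$ from families $p=(p_C)$ with $\deg p_C<|C|$ into $\mathcal P_N$ such that $[\mathcal Ip]_C=p_C$ for all $C$, and*
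$$\int|\mathcal Ip|^2G\,d\mu\lesssim\frac{\varepsilon^{-A}}N\sum_CG(\zeta_C)\|p_C\|_C^2$$
*simultaneously for $G=1$ and for every $G=1/a_\alpha$.*

*Proof.* Let $m$ be an integer, to be chosen in terms of $s$. Put $h=\lfloor(N-d)/m\rfloor+1$, so that $\varepsilon N/m\le h\le N$. Define the polynomials
$$\Psi(z)=\Big(\frac1h\sum_{t=0}^{h-1}z^t\Big)^m,\qquad\Phi_C(z)=\frac{\Psi(z/\zeta_C)\,L(z)}{L_C(z)\,L(\rho\zeta_C)} .$$
Then $\deg\Phi_C\le N-|C|$, and $L_{C'}$ divides $\Phi_C$ for $C'\ne C$.

On $\Omega_C$, Lemma 1 and the separation from other roots give $|L/L_C|\asymp|L(\rho\zeta_C)|$. There we also have $|(z/\zeta_C)^t-1|\le e^{1/2}-1<2/3$ for $0\le t\le N$. Hence $|\Phi_C|\gtrsim1$ on $\Omega_C$, and (6) gives $\|p_C/\Phi_C\|_C\lesssim\|p_C\|_C$. Set
$$\mathcal Ip=\sum_C\Phi_C\,[p_C/\Phi_C]_C .$$
This lies in $\mathcal P_N$ and has the required remainders.

For $z\in\mathbb T$, write $\Delta_C=1+N|z-\zeta_C|$. Lemma 1 and the geometric sum formula give
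$$\Big|\frac{L(z)}{L_C(z)}\Big|\lesssim|L(\rho z)|\lesssim\Delta_C^b|L(\rho\zeta_C)|,\qquad|\Psi(z/\zeta_C)|\lesssim\varepsilon^{-m}\Delta_C^{-m}.$$
Also $|[p_C/\Phi_C]_C(z)|\lesssim\Delta_C^s\|p_C\|_C$. For $m\ge2b+s+2$, it follows that
$$G(z)^{1/2}|\mathcal Ip(z)|\lesssim\varepsilon^{-m}\sum_CG(\zeta_C)^{1/2}\|p_C\|_C\,\Delta_C^{-2}.$$
Square, apply Cauchy–Schwarz, and integrate using (7). This proves the claim with $A=2m$. ∎

For a family $x=(x_\alpha)$, put $J(x)=\sum_\alpha\int|x_\alpha|^2a_\alpha^{-1}d\mu$.

**Lemma 4 (One-sided filters).** *For every $v\in\mathcal P_N^{P+1}$, there are $x^0_\alpha\in\mathcal P_N$ with $\sum_\alpha\ell_\alpha x^0_\alpha=v$ and $J(x^0)\lesssim E(v)$.*

*Proof.* Call a set $B$ of $P+1$ indices a *basis* if its vectors $\ell_\alpha$ are linearly independent. Their determinant is then $\pm1$. For any index set $S$, put $a_S=\prod_{\alpha\in S}a_\alpha$. The Cauchy–Binet formula, applied at each $z$ to $F$ and to $F+vv^*$, gives
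$$\det F=\sum_Ba_B,\qquad(\det F)\,v^*F^{-1}v=\sum_{|S|=P}a_S|\det(\ell_S,v)|^2 .$$
Let $x^B(v)$ be the solution of $\sum_\alpha\ell_\alpha x_\alpha=v$ supported on $B$. The linear map $v\mapsto x^B(v)$ does not depend on $z$. By Cramer's rule and the last display,
$$\frac{a_B}{\det F}\,\frac{|x^B_\alpha(v)|^2}{a_\alpha}\le v^*F^{-1}v.\tag{9}$$

We next construct analytic weights for these solutions. Put $\nu=4s(P+1)$ and
$$g_B(z)=\prod_{\alpha\in B}\big(\lambda_\alpha^{1/2}\delta_\alpha(\rho z)\big)^{1/\nu},\qquad X_B=\frac{g_B}{\sum_{B'}g_{B'}} .$$
Lemma 1(i) gives $|\arg g_B|\le\pi/4$ for $|z|<1/\rho$. Thus $X_B$ is holomorphic there, and $|X_B|\le\sqrt2\,|g_B|/\max_{B'}|g_{B'}|$. In particular, $|X_B|\le\sqrt2$ and $|X_B|^{2\nu}\lesssim a_B/\det F$ on $\mathbb T$.

Let $\beta$ be the number of bases, and expand $1=(\sum_BX_B)^{\nu\beta}$. Each monomial contains some $X_B$ to a power at least $\nu$. Assign it to one such $B$, and let $W_B$ be the sum of the terms assigned to $B$. Then $W_B$ is holomorphic near the closed disc, and
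$$\sum_BW_B=1,\qquad|W_B|^2\lesssim a_B/\det F\quad\text{on }\mathbb T.\tag{10}$$

Choose a smooth cutoff $\chi$ equal to 1 on $[0,1/3]$ and to 0 on $[2/3,\infty)$. Put $v^+=M_\chi v$ and $v^-=v-v^+$. Lemma 2(i) with $G=F^{-1}$ gives $E(v^\pm)\lesssim E(v)$. On $\mathbb T$, define
$$x^+=\sum_BW_B\,x^B(v^+),\qquad x^-=\sum_B\overline{W_B}\,x^B(v^-).$$
By (9) and (10), $\sum_\alpha\ell_\alpha x_\alpha^\pm=v^\pm$ and $J(x^\pm)\lesssim E(v)$. The Fourier coefficients of $x^+$ vanish for $t<0$. Those of $x^-$ vanish for $t\ge N$.

Finally, choose a smooth cutoff $\chi_+$ equal to 1 on $[0,2/3]$ and to 0 on $[1,\infty)$. Let $\chi_-(\tau)=\chi_+(1-\tau)$, and set
$$x^0=M_{\chi_+}x^++M_{\chi_-}x^- .$$
Its entries lie in $\mathcal P_N$. The linear constraint holds because $M_{\chi_\pm}v^\pm=v^\pm$. Lemma 2(i) gives the bound on $J(x^0)$. ∎

### A.2 Proof of Theorem 2

Write $H=\mathcal A^*\mathcal A$, where $\mathcal A$ stacks the $q$ weighted operators. Then $\mathcal V(v)=\min\{\|g\|^2:\mathcal A^*g=v\}$. The transpose of $D_\delta$ is multiplication by $\delta$. Therefore
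$$\mathcal V(v)=\min\Big\{\sum_\alpha\frac{\|x_\alpha/\delta_\alpha\|^2}{\lambda_\alpha}:\ x_\alpha\in\mathcal P_N,\ \ \delta_\alpha\mid x_\alpha,\ \ \sum_\alpha\ell_\alpha x_\alpha=v\Big\}.$$
By Lemma 2(iii), $\mathcal V(v)\asymp\min J(x)$ over the same feasible set.

*Lower bound in (3).* Let $x$ be feasible. At each $z$, the minimum of $\sum_\alpha|x_\alpha|^2/a_\alpha$ under the linear constraint alone is $v^*F^{-1}v$. Hence $J(x)\ge E(v)$. The remainders $[x_\alpha]_C$ are feasible for $R_C(v)$. Lemma 2(ii) therefore gives $N^{-1}\sum_CR_C(v)\lesssim J(x)$.

*Upper bound in (3).* We may assume that every $R_C(v)$ is finite. Let $(p_{\alpha,C})_\alpha$ attain it. With $x^0$ from Lemma 4, put
$$x_\alpha=x_\alpha^0+\mathcal I\big((p_{\alpha,C}-[x^0_\alpha]_C)_C\big).$$
For each $C$, we have $\sum_\alpha\ell_\alpha(p_{\alpha,C}-[x^0_\alpha]_C)=0$. Since the same linear map $\mathcal I$ is used for all $\alpha$, it follows that $\sum_\alpha\ell_\alpha x_\alpha=v$.

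Also $[x_\alpha]_C=p_{\alpha,C}$, so $\gcd(\delta_\alpha,L_C)$ divides $x_\alpha$ for each $C$. As $\delta_\alpha\mid L$, we obtain $\delta_\alpha\mid x_\alpha$. Thus $x$ is feasible. Lemmas 3 and 2(ii) give
$$J(x)\lesssim\varepsilon^{-A}\Big(J(x^0)+\frac1N\sum_CR_C(v)\Big),$$
and Lemma 4 completes the proof of (3).

*Proof of (4).* We have $1/\lambda_{\min}(H)=\sup_{v\neq0}\mathcal V(v)/\|v\|^2$. By (3) and Lemma 2(ii) with $G=1$, this supremum is $\lesssim\varepsilon^{-A}\Gamma$.

For the converse, fix $\zeta\in\mathbb T$ and a unit vector $c\in\mathbb C^{P+1}$. Take $v(z)=c\sum_{t<N}(z/\zeta)^t$. Then $\|v\|^2=N$, and $|v|\gtrsim N$ on an arc of length $1/N$ centered at $\zeta$. Moderateness gives $E(v)/\|v\|^2\gtrsim c^*F(\zeta)^{-1}c$.

Next fix $C$. Apply Lemma 3 with $G=1$ and with $L$ replaced by $L_C/L_C(0)$. This polynomial is $s$-balanced, has $C$ as its only cluster, and has $\varepsilon\ge1/s$. Thus every remainder is realized by some $v$ with $\|v\|^2\lesssim\|v\|_C^2/N$. By (3), the supremum is $\gtrsim\|R_C\|$. Together these two tests show that it is $\gtrsim\Gamma$. ∎

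### A.3 Proof of Theorem 1

A shared root $\zeta$ gives the shared kernel vector $(\zeta^t)_t$. If $N<d$, the kernel dimensions sum to more than $N$. In either case the kernels are dependent, and $H$ is singular.

Otherwise apply Theorem 2 with $L=\prod_j\delta_j$ and $s=r+2P$. For $\zeta\in Z_i$, put
$$\omega(\zeta)=\frac{f(\zeta)-f_i(\zeta)}{\Pi(\zeta)^2}.$$
We must show that $\Gamma\asymp\max_Z\omega$.

*The local terms.* The $k_j$th roots of unity are at least $4/N$ apart. Hence the root 1 forms its own cluster, of multiplicity $r$. Every other cluster consists of simple roots, with at most one from each $Z_j$.

Let $w$ be the polynomial belonging to the data term in the local problem. The constraints determine it completely. For $C=\{1\}$ we have $w=[v_0]_C$. Otherwise $w(\zeta)=v_j(\zeta)$ for each $\zeta\in C\cap Z_j$. Thus
$$R_C(v)=\|w\|_C^2+\sum_jf_j(\zeta_C)\|v_j-w\|_C^2.\tag{11}$$

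For $\zeta\in C$, let $p_\zeta(z)=\prod_{\xi\in C,\,\xi\ne\zeta}(z-\xi)/(\zeta-\xi)$. In the variable $\tilde z$, its numerator is monic with bounded coefficients. Roots outside $C$ contribute a factor $\asymp1$ to $\Pi(\zeta)$. Consequently
$$\|p_\zeta\|_C\asymp1/\Pi(\zeta).\tag{12}$$
If $\zeta\in C\cap Z_i$, the constant vector $v=\mathbf e_i$ gives $w=p_\zeta$. By (11) and (12), $\|R_C\|\gtrsim\omega(\zeta)$.

For the reverse inequality, first let $C$ have only one distinct point $\zeta\in Z_i$. Then $w=[v_i]_C$, and the term $j=i$ in (11) vanishes. So $\|R_C\|\lesssim\omega(\zeta)$.

If $C$ has several points, let $\zeta$ minimize $\Pi$ on $C$. Lagrange interpolation and (12) give $\|R_C\|\lesssim f(\zeta)/\Pi(\zeta)^2$. Let $\zeta'$ be a nearest neighbor of $\zeta$ in $C$. For every other $\xi\in C$, we have $|\zeta'-\xi|\le2|\zeta-\xi|$. Hence $\Pi(\zeta')\lesssim\Pi(\zeta)$. The two points belong to different components $i,i'$, and $(f-f_i)+(f-f_{i'})\ge f$. By moderateness, $f(\zeta)/\Pi(\zeta)^2\lesssim\omega(\zeta)+\omega(\zeta')$.

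We have proved that $\max_C\|R_C\|\asymp\max_Z\omega$.

*The spectral term.* For $c\in\mathbb C^{P+1}$,
$$c^*F^{-1}c=\min_{w\in\mathbb C}\Big\{|w|^2+\sum_jf_j|c_j-w|^2\Big\}.\tag{13}$$
Choose $w=c_j$ for an index with the largest $f_j$. This gives $\|F^{-1}\|\lesssim1+\max_{i\ne j}\min\{f_i,f_j\}$.

Fix $z\in\mathbb T$ and $i\ne j$. Let $\zeta$ be a point of $Z_i\cup Z_j$ nearest to $z$, say $\zeta\in Z_i$. Since $\omega(\zeta)\ge1+f_j(\zeta)$, it suffices to prove $f_j(z)\lesssim f_j(\zeta)$.

Put $\tau=|z-\zeta|$. If $\tau\le4s/N$, this is moderateness. Otherwise put $N'=4s/\tau\in[2,N)$ and $\rho'=e^{-1/N'}$. The points of $\mathbb T$ at distance less than $\tau$ from $z$ form an arc of measure at least $\tau/\pi$ containing no root of $\delta_j$. Balance gives $\deg\delta_j\le\pi s/\tau\le N'$. Lemma 1 at scale $N'$ now yields
$$|\delta_j(\rho\zeta)|\lesssim|\delta_j(\rho'\zeta)|\lesssim|\delta_j(\rho'z)|\lesssim|\delta_j(\rho z)|.$$
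The last step uses $N'|\rho z-\xi|\ge4s\sqrt\rho\ge1$ for every $\xi\in Z_j$. This is the required inequality. ∎

### A.4 Proof of Corollary 2.1

Put $F^\circ(z)=\sum_\alpha\lambda_\alpha|\delta_\alpha(z)|^2\ell_\alpha\ell_\alpha'$.

Each cluster has one distinct point $\zeta$. Its local problem splits into one problem for each coefficient of $\tilde z^h$. That problem uses only the indices $\alpha$ for which $\delta_\alpha$ vanishes to order at most $h$ at $\zeta$. The case $h=0$ is the most restrictive, so
$$\|R_C\|=1/\lambda_{\min}(F_\zeta),\qquad F_\zeta=\sum_{\alpha:\,\delta_\alpha(\zeta)\ne0}a_\alpha(\zeta)\ell_\alpha\ell_\alpha'.$$

Lemma 1 gives $F^\circ\lesssim F$ on $\mathbb T$ and $F^\circ(\zeta)\asymp F_\zeta$. It also gives $F^\circ(z)\gtrsim F_\zeta$ when $z$ is within $1/(2N)$ of a root $\zeta$, and $F^\circ(z)\gtrsim F(z)$ at all other points. Hence $1/\Gamma\asymp\min_{\mathbb T}\lambda_{\min}(F^\circ)$.

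Finally, put $c_{-1}=-\sum_{j\ge0}c_j$ and $\theta_{-1}=1$. Then $c^*F^\circ c=\sum_{j\ge-1}\theta_j|c_j|^2$. Any $P+1$ of these $P+2$ coordinates control $\|c\|$. Dropping the smallest $\theta_j$ therefore bounds $\lambda_{\min}(F^\circ)$ below by a constant times the second smallest. A vector supported on the indices of the two smallest gives the matching upper bound. ∎

### A.5 Proof of Theorem 3

We have $\operatorname{Var}(u_{i,t}\mid y)=\sigma^2\mathcal V(z^t\mathbf e_i)$. The term $E(z^t\mathbf e_i)$ does not depend on $t$.

By (6), $\|z^{\pm t}\|_C\lesssim1$ for $0\le t<N$. Multiplication by $z^{\pm t}$ modulo $L_C$ preserves the divisibility constraints. Hence $R_C(z^t\mathbf e_i)\asymp R_C(\mathbf e_i)$, and (3) proves the first assertion.

For the filters (2), equation (13) gives $(F^{-1})_{ii}=f_i(f-f_i)/f$. This is the integrand in (5). We evaluate (11) in three cases.

1. If $C$ does not meet $Z_i$, then $w=0$ and $R_C(\mathbf e_i)=f_i(\zeta_C)$.
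2. Suppose that $C$ contains $\zeta\in Z_i$ and another point. Then $w=p_\zeta$. Since $1-p_\zeta$ equals 1 at the other point, $\|1-p_\zeta\|_C\gtrsim1$. The triangle inequality and (12) give $\|1-p_\zeta\|_C\asymp1/\Pi(\zeta)$. Hence $R_C(\mathbf e_i)\asymp f(\zeta)/\Pi(\zeta)^2$.
3. If the only point of $C$ is $\zeta\in Z_i$, then $w=1$ and $R_C(\mathbf e_i)=f(\zeta)-f_i(\zeta)$.

In the first two cases, $R_C(\mathbf e_i)$ is comparable to the contribution of $C$ to the two sums in (5). In the third case the contribution is at least $R_C(\mathbf e_i)$, with equality if $\Pi(\zeta)=1$.

It remains to treat the third case when $\Pi(\zeta)<1$. Then $\Pi(\zeta)\asymp1$, and some $\xi\in Z\setminus Z_i$ lies within $1/N$ of $\zeta$. The contribution is thus $\lesssim R_C(\mathbf e_i)+f_i(\xi)$. Points of $Z_i$ are $4/N$-separated, so each $\xi$ is used at most once and its cluster falls under the first case. Summing over clusters proves (5). ∎

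### A.6 Proof of Corollary 3.1

Put $T=K^2/N$. For $1\le a<k_i$ and a seasonal index $j\ne i$, let $X_j(a)$ be the distance from $ak_j$ to $k_i\mathbb Z$. By coprimality, $X_j$ never vanishes and takes each integer value in $[1,k_i/2]$ once or twice.

The $k_j$th root of unity nearest to $\exp(2\pi\mathrm i a/k_i)$ is at distance $\asymp X_j(a)/K^2$. No other $k_j$th root is within $1/N$. Neither is 1, nor any other point of $Z_i$. Letting the weights tend to infinity in (5), we obtain
$$N\mathcal R_{i,t}\asymp\sum_{a=1}^{k_i-1}\ \prod_{j\ne i,\ j\ge1}\max\{1,T/X_j(a)\}^2.\tag{14}$$

*The general bounds.* Every summand is at least 1, and some summand is at least $T^2$. Thus (14) is $\gtrsim K+T^2$. Each product is at most $\sum_j\max\{1,T/X_j(a)\}^{2P-2}$. Summing over $a$ shows that (14) is $\lesssim K+T^{2P-2}$.

*Worst periods.* For large $K$, choose an integer $h$ such that the numbers $k_j=1+(h+j)P!$ lie in $[K,2K]$. A prime dividing two of them would divide $(i-j)P!$, so it would be at most $P$. No such prime divides any $k_j$. The periods are therefore pairwise coprime. Moreover $X_j(1)\le|k_j-k_i|\lesssim1$, so the summand $a=1$ is $\gtrsim T^{2P-2}$.

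*Typical periods.* Draw the periods independently and uniformly from the integers in $[K,2K]$. We first check that they are pairwise coprime with probability $\gtrsim1$.

Let $Q$ be the product of the primes up to $4P^2$. For large $K$, all periods are congruent to 1 modulo $Q$ with probability at least $(2Q)^{-P}$. Given this event, a prime $p>4P^2$ divides a given period with probability at most $1/p+2Q/K$. The conditional probability that some pair shares a prime is then at most
$$P^2\sum_{4P^2<p\le2K}\Big(\frac1{p^2}+\frac{4Q^2}{K^2}\Big)\le\frac14+\frac{8P^2Q^2}K\le\frac12 .$$

For a set $S$ of seasonal indices different from $i$, define
$$Y_S=\sum_{a=1}^{k_i-1}\prod_{j\in S}\frac T{X_j(a)},$$
with the convention $1/0=0$ for tuples that are not coprime. Expand (14) using $\max\{1,x\}^2\le1+x^2$. The sets of size zero and one contribute $O(K+T^2)$. Hence, for pairwise coprime periods,
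$$N\mathcal R_{i,t}\lesssim K+T^2+\sum_{|S|\ge2}Y_S^2.\tag{15}$$

Under independent sampling, condition on $k_i$, fix $a$, and put $g=\gcd(a,k_i)$. The residue $ak_j\bmod k_i$ is a multiple of $g$, and each value has probability at most $2g/K$. Therefore $\mathbb E[1/X_j(a)\mid k_i]\lesssim(\log K)/K$. For $|S|=n\ge2$ and $N\ge K\log^2K$, conditional independence gives
$$\mathbb EY_S\lesssim K\Big(\frac{T\log K}K\Big)^n=T\log K\Big(\frac{K\log K}N\Big)^{n-1}\le T .$$
Conditioning on pairwise coprimality changes this bound by only a constant factor. By Markov's inequality and a union bound over $i$ and $S$, all these $Y_S$ are $\lesssim T/\kappa$ with probability at least $1-\kappa$. Substituting in (15) completes the proof. ∎
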